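\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Nd}{\mathcal{N}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fo}{\mathrm{f}}
\newcommand{\an}{\mathrm{a}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\im}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}

\title{Exact Finite Step, Finite Ensemble Reliability of Ensemble Kalman Filters
for Linear Models: Construction under Full Observation and Obstruction under
Partial Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

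\begin{document}
\maketitle

\begin{abstract}
An ensemble is reliable if, up to a common translation at each step, the path
of the truth is exchangeable with the paths of the members. This paper asks
when a finite filter that learns about the model only from its own members can
be exactly reliable. For fully observed linear models in dimension $n$, with
Gaussian observation error, we introduce the Symmetric Ensemble Kalman Filter
(SymEnKF). With $N\ge n+2$ members it is exactly reliable at every step, for
arbitrary time-varying dynamics and arbitrary initial and model error laws of
finite variance. Its one-step optimal inflation factor is $N/(N-n-1)$. If the
observation covariance is always at most $\kappa$ times the Kalman analysis
covariance, its expected covariance is at most $1+2(n+1)\kappa^2/N$ times the
Kalman covariance for all time. We then find the price of reliability. For one
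analysis of a Gaussian forecast with $n\ge2$, a reliable filter needs $N$ of
order $n\sqrt\kappa$ to come within a constant factor of the Kalman error, and
a second construction attains this up to a logarithm. Finally, if even one
direction is unobserved, every filter that is reliable on linear Gaussian
models, whatever its size or inflation, diverges exponentially on some bounded
time-varying model on which the Kalman error is bounded.
\end{abstract}

\section{Introduction}

This paper asks whether a finite ensemble can describe its own error exactly,
at every step of a filter. We treat three cases: fully observed linear models,
linear models with an unobserved direction, and nonlinear models.

The ensemble Kalman filter (EnKF)~\cite{evensen,burgers} represents uncertainty
by $N$ simulated states, in the hope that the truth behaves like one more
member. This property is called reliability, and it is what rank histograms and
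comparisons of spread with error are meant to test~\cite{anderson96,brocker}.
With perturbed observations and a linear model it is automatic if the gain is
supplied from outside, say by the exact Kalman filter or by a second ensemble
that need not itself be reliable. An EnKF, however, computes its gain from the
members that it then corrects. The gain is fitted to them and not to the truth,
so the spread understates the error. This effect is known as
inbreeding~\cite{houtekamer,vanleeuwen}, and inflation~\cite{anderson99} is the
usual remedy.

Popov and Sandu~\cite{popov} proposed that inflation be derived from a demand
for exactness at finite step and finite ensemble size. For a scalar square-root
filter with a perfect model, they derived inflation and mean corrections
designed to match the first two moments of the Kalman filter in expectation.
Their factors depend on the true initial variance, and their limiting factor
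is $N/(N-2)$ in the case of main interest. They left open the general
multivariate case and real perturbed observations. Other derivations use
expansions in $1/N$~\cite{vanleeuwen,sacher} or a prior on the unknown
covariance~\cite{bocquet,loe}. Non-asymptotic error bounds are now known for
one update~\cite{alghattas}, and uniformly in time for
stochastic~\cite{horton,delmoral} and square-root~\cite{cheng} filters. These
bounds allow partial observation, but they are approximation results. We know
of no earlier result that makes an accurate, self-contained finite ensemble
exactly reliable, or that shows this to be impossible.

Our results rest on one principle: a reliable analysis cannot use more
information about a member than it could have about the truth. With Gaussian
observation errors, and for filters that see the model only through their
members, we prove the following.
\begin{enumerate}
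\item For fully observed linear models, exact reliability is attainable at
every step (Theorem~\ref{thm:rel}). The one-step optimal inflation is
$N/(N-n-1)$, which is the factor of~\cite{popov} when $n=1$
(Theorem~\ref{thm:infl}). If the observation covariance is at most $\kappa$
times the Kalman analysis covariance, the relative excess error is
$O(n\kappa^2/N)$ for all time (Theorem~\ref{thm:conv}).
\item For one analysis of a fully observed Gaussian forecast with $n\ge2$,
reliability within a constant factor of the Kalman error takes $N$ of order
$n\sqrt\kappa$, up to a logarithm (Theorem~\ref{thm:price}). Without
reliability, $N$ of order $n$ is enough.
\item With an unobserved direction, a filter that is reliable on linear
Gaussian models diverges exponentially on a time-varying one that the Kalman
filter tracks (Theorem~\ref{thm:div}). A filter that is reliable for all
nonlinear models cannot use its first observation (Theorem~\ref{thm:nonlin}).
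\end{enumerate}

Several tools are borrowed. Restoring exchangeability by putting the test point
into the fit is the idea of full conformal prediction~\cite{vovk}. Our first
gain is the estimator of Efron and Morris~\cite{efron}, whose matrix risk and
oracle inequality are known~\cite{matstraw,matsuda}; we include the short
proofs. Our second filter combines data fission~\cite{leiner} with the Gaussian
mechanism of differential privacy~\cite{dwork}. The lower bound adapts the
tracing arguments of that field~\cite{cai} and the integration by parts behind
the van Trees inequality~\cite{gill}.

Section~\ref{sec:bg} defines filters and reliability. Section~\ref{sec:sym}
constructs the SymEnKF, derives its inflation factor, and extends it by
localization to undersampled ensembles. Section~\ref{sec:split} gives the
second filter and the lower bound. Section~\ref{sec:no} treats partial
observation and nonlinear models, and section~\ref{sec:conc} concludes. Three
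probabilistic lemmas are proved in the appendix.

\section{Background}\label{sec:bg}

We give the truth the index $j=0$ and the members the indices $j=1,\dots,N$.
All states lie in $\Rb^n$. The truth is never corrected, so
$x_i^{\an,(0)}=x_i^{\fo,(0)}=:x_i^{\mathrm t}$.

\begin{assumption}[Model]\label{ass:model}
The initial states $x_0^{\fo,(j)}$, $0\le j\le N$, are independent with a
common law $\pi$ of finite covariance $P_0$, and
\[
x_{i+1}^{\fo,(j)}=M_ix_i^{\an,(j)}+w_i^{(j)} .
\]
The $M_i$ are arbitrary deterministic matrices. The model errors are
independent of each other and of the initial states. The law of $w_i^{(j)}$
depends only on $i$ and has finite covariance $Q_i$, possibly zero. We call the
model Gaussian if all these laws are Gaussian.
\end{assumption}

\begin{assumption}[Observations]\label{ass:obs}
We observe $y_i=Hx_i^{\mathrm t}+\xi_i$, where the $\xi_i\sim\Nd(0,R)$,
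$R\succ0$, are independent of each other and of the model.
\end{assumption}

\begin{definition}[Filter]\label{def:filter}
A filter chooses the increments $x_i^{\an,(j)}-x_i^{\fo,(j)}$, $1\le j\le N$,
as measurable functions of independent random numbers and of the differences and
innovations
\[
x_l^{\fo,(j)}-x_l^{\fo,(k)},\qquad y_l-Hx_l^{\fo,(j)},\qquad
1\le j,k\le N,\quad l\le i .
\]
It may depend on $H$ and $R$, but is not told the model. It is memoryless if it
applies one fixed rule, with fresh random numbers, to the data of the current
step.
\end{definition}

This covers the stochastic and square-root EnKFs, with localization and with
fixed or adaptive inflation.

Let $X_i^\fo$ and $X_i^\an$ be the $n\times(N+1)$ matrices of states, with the
truth in column $0$. With $C=I-\one\one^\tp/(N+1)$, put
\[
Z_i^\fo=X_i^\fo C,\qquad Z_i^\an=X_i^\an C,\qquad
P_i^\fo=\tfrac1N\E[Z_i^\fo Z_i^{\fo,\tp}],\qquad
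P_i^\an=\tfrac1N\E[Z_i^\an Z_i^{\an,\tp}].
\]
The rows of each $Z$ lie in the $N$-dimensional space $\one^\perp$. For every
filter with finite second moments,
\begin{equation}\label{eq:forecast}
P_0^\fo=P_0,\qquad P_{i+1}^\fo=M_iP_i^\an M_i^\tp+Q_i .
\end{equation}

\begin{definition}[Reliability]
A filter is reliable for a model if the law of
$(Z_0^\fo,Z_0^\an,Z_1^\fo,Z_1^\an,\dots)$ is unchanged when any one permutation
is applied to the columns of all these matrices. It is marginally reliable if
each $Z_i^\an$ on its own has exchangeable columns.
\end{definition}

Either notion makes the usual diagnostics exact.

\begin{lemma}\label{lem:diag}
Suppose that $Z=XC$ has exchangeable columns, and let $P=\E[ZZ^\tp]/N$ be
finite. Let $\bar x$ and $\hat P$ be the sample mean and the unbiased sample
covariance of the $N$ members. Then
\[
\E[\bar x-x^{\mathrm t}]=0,\qquad \E[\hat P]=P,\qquad
\E[(\bar x-x^{\mathrm t})(\bar x-x^{\mathrm t})^\tp]=\left(1+\tfrac1N\right)P .
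\]
For every linear functional, the rank of the truth among all $N+1$ states is
uniform, with ties broken at random.
\end{lemma}
\begin{proof}
The columns $z_j$ are exchangeable and sum to zero. Hence $\E z_j=0$,
$\E[z_jz_j^\tp]=NP/(N+1)$, and $\E[z_jz_k^\tp]=-P/(N+1)$ for $j\ne k$. Now
$x^{\mathrm t}-\bar x=(1+1/N)z_0$, and $\hat P$ is the average of
$\frac12(z_j-z_k)(z_j-z_k)^\tp$ over pairs of distinct members. This gives the
three identities. Ranks depend on $X$ only through $Z$, which gives the last
claim.
\end{proof}

\begin{lemma}\label{lem:crit}
Suppose that at each step the conditional law of $Z_i^\an$, given $Z_i^\fo$ and
all earlier matrices $Z$, depends only on $Z_i^\fo$ and commutes with column
permutations. Then the filter is reliable.
\end{lemma}
\begin{proof}
The matrix $Z_0^\fo$ has exchangeable columns. The forecast is
$Z_{i+1}^\fo=M_iZ_i^\an+[w_i^{(0)},\dots,w_i^{(N)}]C$, and permutation matrices
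commute with $C$. The sequence is therefore a Markov chain whose initial law is
invariant and whose transitions commute with permutations.
\end{proof}

We call the state fully observed if $H$ is injective. In that case we may
replace $y_i$ by its least squares estimate of the state and $R$ by
$(H^\tp R^{-1}H)^{-1}$, since the discarded residual is independent noise.
Sections~\ref{sec:sym} and~\ref{sec:split} therefore take $H=I$. The Kalman
covariances are then
\[
\Sigma_0^\fo=P_0,\qquad \Sigma_i^\an=\Psi_R(\Sigma_i^\fo),\qquad
\Sigma_{i+1}^\fo=M_i\Sigma_i^\an M_i^\tp+Q_i,
\]
where
\begin{equation}\label{eq:joseph}
\Psi_R(P)=R-R(P+R)^{-1}R=\min_K\left[(I-K)P(I-K)^\tp+KRK^\tp\right].
\end{equation}
The minimum is in the positive semidefinite order $\preceq$, so $\Psi_R$ is
monotone. In the proofs of those two sections we change variables by
$R^{-1/2}$ and take $R=I$.

\section{The Symmetric Ensemble Kalman Filter (SymEnKF)}\label{sec:sym}

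\subsection{Definition of the SymEnKF}

The Kalman gain can be written as $I-R(P+R)^{-1}$, and $P+R$ is the covariance
of an observation. We estimate it from $N+1$ observations, one real and $N$
simulated, and treat them all alike. Dropping the step index, let
\[
y^{(0)}=y,\qquad y^{(j)}=x^{\fo,(j)}+\xi^{(j)},\qquad
Y=[y^{(0)},\dots,y^{(N)}]\,C,\qquad S=YY^\tp,
\]
with fresh independent $\xi^{(j)}\sim\Nd(0,R)$. If $N\ge n$ then $S$ is almost
surely invertible. For an inflation factor $\theta>0$, the analysis is
\begin{equation}\label{eq:sym}
K=I-R\left(\theta\,\frac SN\right)^{-1},\qquad
x^{\an,(j)}=x^{\fo,(j)}+K\left(y^{(0)}-y^{(j)}\right).
\end{equation}
Inflation here multiplies the estimated covariance of the observations.

\subsection{Properties of the SymEnKF}

\begin{theorem}[Exact reliability]\label{thm:rel}
Let $H=I$, $N\ge n$ and $\theta>0$. The SymEnKF is reliable for every model of
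Assumption~\ref{ass:model}. The same holds, for every $N$, if $K$ is replaced
by any measurable function of $S$.
\end{theorem}
\begin{proof}
For $j=0$ the update~\eqref{eq:sym} adds zero, so it also describes the truth.
Multiplication by $C$ removes the common term $Ky^{(0)}$ and leaves
\begin{equation}\label{eq:zsym}
Z^\an=Z^\fo-KY,\qquad Y=Z^\fo+\Xi C .
\end{equation}
Here $\Xi$ holds the real observation error and the $N$ simulated ones. Its
columns are independent, identically distributed, and independent of the past.
Permuting the columns of $Z^\fo$ and $\Xi$ leaves $S$ and $K$ unchanged and
permutes the columns of $Z^\an$. Lemma~\ref{lem:crit} applies.
\end{proof}

By Lemma~\ref{lem:diag}, the expected spread of this filter determines its true
error. It is therefore enough to study $P_i^\an$.

\subsection{Optimal inflation factor}

\begin{lemma}\label{lem:risk}
For $N\ge n+2$ the SymEnKF satisfies
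\[
\tfrac1N\E[Z^\an Z^{\an,\tp}\mid Z^\fo]
=R-\left(\frac{2(N-n-1)}{\theta}-\frac N{\theta^2}\right)
R\,\E[S^{-1}\mid Z^\fo]\,R .
\]
\end{lemma}
\begin{proof}
Write $C=OO^\tp$, where $O$ has $N$ orthonormal columns. Then $\Gamma=\Xi O$ is
a standard Gaussian $n\times N$ matrix, $\tilde Y=YO=Z^\fo O+\Gamma$, and
$S=\tilde Y\tilde Y^\tp$. With $c=N/\theta$, equation~\eqref{eq:zsym} gives
$Z^\an O=cS^{-1}\tilde Y-\Gamma$. Thus
\[
Z^\an Z^{\an,\tp}=\Gamma\Gamma^\tp
-c\left(S^{-1}\tilde Y\Gamma^\tp+\Gamma\tilde Y^\tp S^{-1}\right)+c^2S^{-1}.
\]
Take expectations, using $\E[\Gamma\Gamma^\tp]=NI$ and Lemma~\ref{lem:stein}.
\end{proof}

\begin{theorem}[Optimal inflation]\label{thm:infl}
Let $H=I$ and $N\ge n+2$. At any step, and for any given law of the forecast,
$P^\an$ is minimized in the order $\preceq$ by the unique factor
\[
\theta_*=\frac N{N-n-1}.
\]
With this factor, for every model of Assumption~\ref{ass:model} and every $i$,
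\begin{equation}\label{eq:ric}
P_i^\an\preceq R-\theta_*^{-2}R(P_i^\fo+R)^{-1}R
\preceq\Psi_R(P_i^\fo)+\frac{2(n+1)}N\,R .
\end{equation}
In particular $P_i^\an\preceq R$.
\end{theorem}
\begin{proof}
The matrix $\E[S^{-1}]$ is positive definite and does not depend on the current
factor $\theta$. The coefficient in Lemma~\ref{lem:risk} is a concave quadratic
in $1/\theta$, with maximum $N/\theta_*^2$ at $\theta_*$. Inversion is convex
on positive definite matrices, so
$\E[S^{-1}]\succeq(\E S)^{-1}=N^{-1}(P_i^\fo+R)^{-1}$. This is the first
inequality. The second follows from $R(P_i^\fo+R)^{-1}R\preceq R$ and
$1-\theta_*^{-2}\le2(n+1)/N$.
\end{proof}

For $n=1$ and $\alpha=N/2$ we get $\theta_*=\alpha/(\alpha-1)$, the limiting
factor of~\cite{popov}. Here it is optimal at each finite step and needs no
knowledge of the model or of $P_0$.

\subsection{Comparison with the Kalman filter in the case of a finite ensemble}

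We measure how informative the observations are by a number $\kappa$ such that
\begin{equation}\label{eq:kappa}
R\preceq\kappa\,\Sigma_i^\an .
\end{equation}
Equivalently, the eigenvalues of the Kalman gain are at least $1/\kappa$. If
$P_0\succeq qR$ and all $Q_i\succeq qR$ for some $q>0$, then $\kappa=1+1/q$
works at every step, whatever the $M_i$. For a perfect scalar model with
$P_0>0$ and $|M_i|\ge\mu>1$, one may take
$\kappa=\max\{1+R/P_0,\ \mu^2/(\mu^2-1)\}$.

\begin{lemma}\label{lem:comp}
Let $s\ge1$ and $\varepsilon\ge0$. Suppose that~\eqref{eq:kappa} and
$P_i^\an\preceq\Psi_{sR}(P_i^\fo)+\varepsilon R$ hold for all $i\le T$. Then
$P_i^\an\preceq(s+\varepsilon\kappa^2)\Sigma_i^\an$ for all $i\le T$.
\end{lemma}
\begin{proof}
Put $\lambda=s+\varepsilon\kappa^2$ and assume that
$P_i^\fo\preceq\lambda\Sigma_i^\fo$, as is true for $i=0$. Let $p$ be an
eigenvalue of $\Sigma_i^\fo$. The corresponding eigenvalue of $\Sigma_i^\an$ is
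$k=p/(1+p)\ge1/\kappa$. Since $s\le\lambda$,
\[
\lambda k-\frac{s\lambda p}{\lambda p+s}
=\frac{\lambda p^2(\lambda-s)}{(1+p)(\lambda p+s)}
\ge(\lambda-s)k^2\ge\varepsilon .
\]
By monotonicity,
$P_i^\an\preceq\Psi_{sI}(\lambda\Sigma_i^\fo)+\varepsilon I
\preceq\lambda\Sigma_i^\an$. As $\lambda\ge1$, equation~\eqref{eq:forecast}
gives $P_{i+1}^\fo\preceq\lambda\Sigma_{i+1}^\fo$, which closes the induction.
\end{proof}

\begin{theorem}[Finite ensemble accuracy]\label{thm:conv}
Let $H=I$, $N\ge n+2$ and $\theta=\theta_*$. For every model of
Assumption~\ref{ass:model} that satisfies~\eqref{eq:kappa} at all steps, and
for every $i$,
\[
\frac N{N+1}\,
\E[(\bar x_i^\an-x_i^{\mathrm t})(\bar x_i^\an-x_i^{\mathrm t})^\tp]
=\E[\hat P_i^\an]
\preceq\left(1+\frac{2(n+1)\kappa^2}N\right)\Sigma_i^\an .
\]
\end{theorem}
\begin{proof}
The equality is Theorem~\ref{thm:rel} with Lemma~\ref{lem:diag}. The inequality
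is~\eqref{eq:ric} with Lemma~\ref{lem:comp} for $s=1$.
\end{proof}

No bound on the $M_i$ enters, and no moment beyond the second. For Gaussian
models no estimator has error covariance below $\Sigma_i^\an$, so the SymEnKF is
then within a factor $1+O(1/N)$ of optimal for all time.

\subsection{Extending the SymEnKF to the undersampled case}

For each coordinate $k$, choose a patch $B$ of $b$ coordinates that contains
$k$. Update coordinate $k$ with the corresponding row of the local gain
$I-(N-b-1)R_BS_B^{-1}$, where the subscript denotes a principal submatrix.

\begin{corollary}
Let $H=I$ and $N\ge b+2$. In every dimension $n$, the localized SymEnKF is
reliable for every model of Assumption~\ref{ass:model}, and
\[
(P_i^\an)_{kk}\le\min\left\{R_{kk},\
\left[\Psi_{R_B}\big((P_i^\fo)_B\big)\right]_{kk}+\frac{2(b+1)}NR_{kk}\right\}.
\]
\end{corollary}
\begin{proof}
The assembled gain is a function of $S$, so Theorem~\ref{thm:rel} applies. Row
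$k$ of $Z^\an$ is the row that the SymEnKF would produce from the coordinates
in $B$ alone, so the proof of Theorem~\ref{thm:infl} applies in dimension $b$.
\end{proof}

A poor choice of patches thus costs accuracy but never reliability. For the
decoupled multivariate models of~\cite{popov} one takes $b=1$ in the model
basis. Theorem~\ref{thm:conv} then applies to each coordinate with any $N\ge3$.

\section{The Split Observation Ensemble Kalman Filter (SOEnKF)}\label{sec:split}

The gain of the SymEnKF sees each member only through its own noise, which is
wasteful when $\kappa$ is large. We now show that one noise term, added to a sum
over the ensemble, can hide all the members at once.

\subsection{Definition of the SOEnKF}

We describe the filter in coordinates where $H=R=I$. Fix $\eta\in(0,1)$ and a
horizon $T\ge0$, and put
\begin{equation}\label{eq:const}
s=\frac1{1-\eta},\quad L=\log\big((T+1)N(N+1)\big),\quad
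\bar h=\frac{n+2\sqrt{nL}+2L}N,\quad \gamma_T=\frac{n+\sqrt{2nL}}N .
\end{equation}
Draw $\chi\sim\Nd(0,I)$ and split the real observation in two:
\[
y^{(0)}=y+\sqrt{\eta/(1-\eta)}\,\chi,\qquad
y^*=y-\sqrt{(1-\eta)/\eta}\,\chi .
\]
The errors of $y^{(0)}$ and $y^*$ are jointly Gaussian and uncorrelated, hence
independent. Their covariances are $sI$ and $I/\eta$. For $j\ge1$ draw
$y^{(j)}\sim\Nd(x^{\fo,(j)},sI)$, and form $Y$ and $S$ as before. Let
$V=S^{-1/2}Y$ have columns $v_0,\dots,v_N$, and let
\[
h=\max\{\bar h,|v_0|^2,\dots,|v_N|^2\}.
\]
With a fresh standard Gaussian $n\times n$ matrix $\tilde W$, the analysis is
\begin{equation}\label{eq:split}
\begin{aligned}
D&=y^*v_0^\tp+\sum_{j=1}^Nx^{\fo,(j)}v_j^\tp
+\eta^{-1/2}\,\tilde W\,(hI-v_0v_0^\tp)^{1/2},\\
x^{\an,(j)}&=x^{\fo,(j)}+DS^{-1/2}\left(y^{(0)}-y^{(j)}\right).
\end{aligned}
\end{equation}
The $v_j$ sum to zero, so only differences of states enter, as
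Definition~\ref{def:filter} requires.

\subsection{Properties of the SOEnKF}

\begin{theorem}\label{thm:split}
Let $H=I$ and $N\ge n+2$. The SOEnKF is reliable, at all steps, for every model
of Assumption~\ref{ass:model}. If the model is Gaussian, then
\begin{equation}\label{eq:ric2}
P_i^\an\preceq\Psi_{sR}(P_i^\fo)+\frac{\gamma_T^2}\eta\,R,\qquad i\le T .
\end{equation}
If moreover~\eqref{eq:kappa} holds for $i\le T$ and
$\eta=\gamma_T\kappa/(1+\gamma_T\kappa)$, then
$P_i^\an\preceq(1+\gamma_T\kappa)^2\Sigma_i^\an$ for $i\le T$.
\end{theorem}
\begin{proof}
From~\eqref{eq:split},
\[
D-Z^\fo V^\tp=(y^*-x^{\mathrm t})v_0^\tp
+\eta^{-1/2}\,\tilde W\,(hI-v_0v_0^\tp)^{1/2}.
\]
Condition on the past, the forecast and $Y$. The rows of this matrix are then
independent centered Gaussians with covariance
$\eta^{-1}v_0v_0^\tp+\eta^{-1}(hI-v_0v_0^\tp)=(h/\eta)I$. The matrix therefore
equals $\sqrt{h/\eta}\,W$, where $W$ is standard Gaussian and independent of
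the conditioning. Let $\Pi=V^\tp V$, the orthogonal projection onto the row
space of $Y$. As in~\eqref{eq:zsym},
\begin{equation}\label{eq:zsplit}
Z^\an=Z^\fo-DV=Z^\fo(I-\Pi)-\sqrt{h/\eta}\;WV .
\end{equation}
The index $0$ plays no special role here, because $S$ and $h$ are invariant
under permutations. Lemma~\ref{lem:crit} gives reliability.

Since $V(I-\Pi)=0$ and $VV^\tp=I$,
\[
Z^\an Z^{\an,\tp}=Z^\fo(I-\Pi)Z^{\fo,\tp}+(h/\eta)WW^\tp .
\]
For every deterministic $K$ we have $Z^\fo(I-\Pi)=(Z^\fo-KY)(I-\Pi)$, so the
first term is at most $(Z^\fo-KY)(Z^\fo-KY)^\tp$. The expectation of this bound
is $N[(I-K)P^\fo(I-K)^\tp+sKK^\tp]$. By~\eqref{eq:joseph},
\begin{equation}\label{eq:Eh}
P^\an\preceq\Psi_{sI}(P^\fo)+\frac{n\,\E[h]}{\eta N}\,I .
\end{equation}

Now let the model be Gaussian. Consider an auxiliary process, driven by the
same noises, that obeys~\eqref{eq:zsplit} with $\bar h$ in place of $h$. It
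agrees with the filter up to the first analysis at which some
$|v_j|^2=\Pi_{jj}$ exceeds $\bar h$, and that step is the same for both. The
auxiliary recursion commutes with right multiplication by every orthogonal
matrix that fixes $\one$, and such multiplication preserves the laws of its
Gaussian inputs. Hence, at each step, the row space of its $Y$ is a uniformly
distributed $n$-dimensional subspace of $\one^\perp$. By Lemma~\ref{lem:lev}
and a union bound, the probability that $\bar h$ is exceeded by step $T$ is at
most $(T+1)(N+1)e^{-L}=1/N$.

As $\Pi_{jj}\le1$, the filter has $\E[h]\le\bar h+1/N$ at each step $i\le T$.
Since $nL\ge\log12$, we have $N\bar h+1\le(\sqrt n+\sqrt{2L})^2$. Thus
$n\,\E[h]/N\le\gamma_T^2$, and~\eqref{eq:Eh} gives~\eqref{eq:ric2}. The last
claim is Lemma~\ref{lem:comp} with $\varepsilon=\gamma_T^2/\eta$.
\end{proof}

For fixed $\eta$, the additive loss has dropped from order $n/N$ to order
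$(n/N)^2$, up to the logarithm. We show next that it cannot drop further.

\subsection{Optimal ensemble size}

Fix $\kappa>1$, and call a Gaussian initial law admissible if
$R\preceq\kappa\Psi_R(P_0)$. Let $\rho_*$ be the infimum of those $\rho\ge0$
for which some filter is reliable through its first analysis, and satisfies
$P_0^\an\preceq\rho^2\Psi_R(P_0)$, for every admissible law.

\begin{theorem}[The price of reliability]\label{thm:price}
Let $H=I$, $n\ge2$ and $N\ge n+2$. Then
\[
\frac{(n-1)\sqrt\kappa}{\sqrt{N(N+1)}}\ \le\ \rho_*\ \le\
1+\frac{\big(n+\sqrt{2n\log(N(N+1))}\big)\sqrt\kappa}N .
\]
\end{theorem}
\begin{proof}
For the upper bound use~\eqref{eq:ric2} with $T=0$. By~\eqref{eq:joseph},
$\Psi_{sR}\preceq s\Psi_R$, so
$P_0^\an\preceq(s+\gamma_0^2\kappa/\eta)\Psi_R(P_0)$. The choice
$\eta=\gamma_0\sqrt\kappa/(1+\gamma_0\sqrt\kappa)$ makes this factor
$(1+\gamma_0\sqrt\kappa)^2$.

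For the lower bound take a filter that attains $\rho$, and let $m=n-1$. Fix
$\sigma>0$ with $1+\sigma^{-2}<\kappa$. Draw $\beta\in\Rb^m$ from a density
$\varpi$ that is the square of a smooth compactly supported function, and let
$J=\E|\nabla\log\varpi(\beta)|^2<\infty$. Given $\beta$, let the initial states
be
\[
x^{\fo,(j)}=\left(\sqrt p\,g_j,\ \beta^\tp g_j+\sigma\zeta_j\right),\qquad
g_j\sim\Nd(0,I_m),\quad\zeta_j\sim\Nd(0,1),
\]
with all $g_j$ and $\zeta_j$ independent. As $p\to\infty$, the precision matrix
of this law tends to $\operatorname{diag}(0,\dots,0,\sigma^{-2})$, uniformly on
the support of $\varpi$. Recall that $\Psi_I(P_0)=(I+P_0^{-1})^{-1}$. All these
laws are therefore admissible for large $p$, and
$[\Psi_I(P_0)]_{nn}\to(1+\sigma^{-2})^{-1}$ uniformly.

Put $G=[g_0,\dots,g_N]C$ and let $\zeta$ be the row vector of the $\zeta_j$.
Let $u^\fo=\beta^\tp G+\sigma\zeta C$ and $u^\an$ be the last rows of $Z^\fo$
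and $Z^\an$. Define
\[
d=u^\fo-u^\an,\qquad\hat\beta=(GG^\tp)^{-1}Gd^\tp,\qquad
\Pi_G=G^\tp(GG^\tp)^{-1}G .
\]
Given $(G,u^\fo)$, the law of $d$ does not depend on $\beta$. The conditional
density of $\beta$ given $(G,u^\fo,d)$ is thus proportional to
$\varpi(\beta)\exp(-|u^\fo-\beta^\tp G|^2/2\sigma^2)$. Integration by parts in
$\beta$ gives
\begin{equation}\label{eq:score}
m=\E\big[(\hat\beta-\beta)^\tp\nabla\log\varpi(\beta)\big]
+\sigma^{-1}\E\big[(\hat\beta-\beta)^\tp G\zeta^\tp\big].
\end{equation}

Consider the first term. We have
$\hat\beta-\beta=(GG^\tp)^{-1}G(\sigma\zeta-u^\an)^\tp$, and so
$|\hat\beta-\beta|^2\le\tr[(GG^\tp)^{-1}]\,|\sigma\zeta-u^\an|^2$. The trace is
independent of $\beta$ and is integrable by Lemma~\ref{lem:stein}. Also
$\E|u^\an|^2\le N\rho^2$. By the Cauchy--Schwarz inequality the first term is
at most $c\sqrt J$, where $c$ depends only on $N,n,\sigma,\rho$.

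In the second term, $\E[\beta^\tp G\zeta^\tp]=0$ and
$\hat\beta^\tp G\zeta^\tp=\sum_j\zeta_j(d\Pi_G)_j$. By reliability, the columns
of $(G,\zeta C,d,u^\an)$ are jointly exchangeable given $\beta$. The average of
the $\zeta_j$ is independent of all these. Hence
\[
\E[\hat\beta^\tp G\zeta^\tp]=(N+1)\,\E[\zeta_0(d\Pi_G)_0].
\]
We now use that $0$ is the truth. Let $\xi$ be the last coordinate of the
observation error. The increments, and so $d$, depend on $(\zeta_0,\xi)$ only
through $\sigma\zeta_0+\xi$. The centered variable $\zeta_0-\sigma\xi$ is
independent of this sum and of all the other inputs to $d\Pi_G$. Also $\xi$ is
independent of $u^\fo\Pi_G$. Therefore
\[
\sigma^{-1}\E[\zeta_0(d\Pi_G)_0]=\E[\xi\,(d\Pi_G)_0]
=-\E[\xi\,(u^\an\Pi_G)_0]
\le\left(\frac{\E|u^\an|^2}{N+1}\right)^{1/2},
\]
where the last step uses Cauchy--Schwarz and exchangeability. Substituting
into~\eqref{eq:score} and letting $p\to\infty$,
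\[
m\le c\sqrt J+\rho\left(\frac{N(N+1)}{1+\sigma^{-2}}\right)^{1/2}.
\]
Dilating $\varpi$ sends $J$ to zero. Letting $1+\sigma^{-2}\uparrow\kappa$ then
gives the claim.
\end{proof}

The ratio of the two bounds tends to one when $\log N=o(n)$ and
$n\sqrt\kappa/N\to\infty$, so the constant is sharp in that regime.

\begin{remark}
The factor $\sqrt\kappa$ is due to reliability alone. For $N\ge n+3$, regress
the members on their perturbed observations and evaluate the fit at $y$. By the
classical formula for least squares prediction with Gaussian regressors, the
error covariance is $\frac{(N+1)(N-2)}{N(N-n-2)}\Psi_R(P_0)$, whatever $\kappa$
may be.
\end{remark}

\section{The Partially Observed and Nonlinear Cases}\label{sec:no}

\subsection{Partial observation}

Let $H\ne0$ have a nontrivial kernel. Choose unit vectors $e\in\ker H$ and
$e'\perp\ker H$, and fix $\mu>1$. For each sequence of signs
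$\epsilon_i=\pm1$, consider the Gaussian model
\begin{equation}\label{eq:signs}
M_i=(e'+\mu\epsilon_ie)\,e^\tp,\qquad\pi=\Nd(0,I),\qquad
w_i^{(j)}\sim\Nd(0,I).
\end{equation}
Here $y_{i+1}=(e^\tp x_i^{\mathrm t})He'+Hw_i^{(0)}+\xi_{i+1}$ and $He'\ne0$.
This one observation determines $e^\tp x_i^{\mathrm t}$, and hence
$M_ix_i^{\mathrm t}$, with an error of fixed variance. The Kalman error is
therefore bounded uniformly in the step and in the signs.

\begin{theorem}[Reliable filters diverge]\label{thm:div}
Let $H\ne0$ have a nontrivial kernel, and let $N\ge1$ be arbitrary. Suppose
that a filter is either
\begin{enumerate}
\item[(a)] reliable for every model~\eqref{eq:signs}, or
\item[(b)] memoryless, and marginally reliable for every model of
Assumption~\ref{ass:model}.
\end{enumerate}
Then there is a sequence of signs for which
\[
\E\big|e^\tp(\bar x_i^\an-x_i^{\mathrm t})\big|^2\ge\mu^{2(i-1)}
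\qquad\text{for all }i\ge1 .
\]
\end{theorem}
\begin{proof}
We choose the signs one at a time, and allow expectations to be infinite. Write
$u_i^\an=e^\tp Z_i^\an$. Suppose that $\epsilon_0,\dots,\epsilon_{i-1}$ are
fixed, and let $\Hc=(Z_0^\fo,\dots,Z_i^\an)$. Split the next forecast into
\[
u=e^\tp Z_{i+1}^\fo=\mu\epsilon_iu_i^\an+\omega,\qquad
A=(I-ee^\tp)Z_{i+1}^\fo=e'u_i^\an+\Omega .
\]
The noises $\omega$ and $\Omega$ are standard Gaussian on their respective
spaces, and independent of each other and of the past. For either sign, the law
of $(\Hc,A,u)$ is equivalent to the product of the law of $\Hc$ with Lebesgue
measure. Below, ``almost everywhere'' refers to this product.

We claim that there is a function $\Phi\ge0$, the same for both signs, with
\begin{equation}\label{eq:claim}
\E|u_{i+1}^\an|^2=\E\,\Phi(\Hc,A,u),\qquad
\Phi(\Hc,A,u)+\Phi(\Hc,A,-u)\ge2|u|^2\quad\text{almost everywhere.}
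\end{equation}
Granting this, let $\epsilon_i$ be a fair random sign. Then $u$ is symmetric
given $(\Hc,A)$, so the average of $\E|u_{i+1}^\an|^2$ over the two signs is at
least $\E|u|^2=\mu^2\E|u_i^\an|^2+N$. Choose a sign that attains at least the
average. By induction $\E|u_i^\an|^2\ge N\mu^{2(i-1)}$. Exchangeability gives
$\E|e^\tp(\bar x_i^\an-x_i^{\mathrm t})|^2=(N+1)N^{-2}\,\E|u_i^\an|^2$, and the
theorem follows. It remains to prove~\eqref{eq:claim}.

\emph{Case (a).} Let $\delta=u_{i+1}^\an-u$, which is a function of the
increments. Given $\Hc$, the earlier inputs and the random numbers of the
filter are independent of $(A,u)$, and their law does not involve
$\epsilon_i$. Integrating them out, together with $\xi_{i+1}$, gives a
conditional law $q(\Hc,A,u;\cdot)$ for $\delta$ that is the same for both
signs.

Let $c_j$ be row $j$ of $C$. Replacing $u$ by $u+tc_0$ moves the truth along
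$e$ relative to the members. This changes neither the differences of members
nor, since $He=0$, the innovations. So $q$ is invariant under these shifts. By
reliability, $q$ agrees almost everywhere with the kernel obtained from it by
exchanging the indices $0$ and $j$ in all arguments, and that kernel is
invariant under $u\mapsto u+tc_j$. The $c_j$ span $\one^\perp$, so each shift
of $u$ changes $q$ only on a null set. By Fubini's theorem, $q$ agrees almost
everywhere with a kernel that does not depend on $u$. Take
$\Phi=\int|u+\delta|^2q(\Hc,A;\mathrm d\delta)$. The parallelogram law
gives~\eqref{eq:claim}.

\emph{Case (b).} For a deterministic matrix $X=[x_0,\dots,x_N]$, let
$\Lambda_X$ be the law of $e^\tp Z^\an$ when the columns of $X$ are assigned to
the truth and the members in a uniformly random order. It depends on $X$ only
through $XC$.

Run the first analysis with $\pi$ giving mass $p_j$ to $x_j$. The probability
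that $e^\tp Z_0^\an$ lies in a Borel set $B$ is a homogeneous polynomial in the
$p_j$, whose coefficient of $p_0p_1\cdots p_N$ is $(N+1)!\,\Lambda_X(B)$. By
marginal reliability, permuting the coordinates of $B$ does not change this
polynomial on the simplex, and hence does not change its coefficients. So every
$\Lambda_X$ is invariant under permutations.

Now fix $A$ and let $X=A+eu$, with $u$ a row vector in $\Rb^{N+1}$. When column
$j$ is the truth, the analysis members have a law that does not depend on
$u_j$. For $k\in\one^\perp$, the characteristic function of $\Lambda_X$
therefore has the form $\sum_j\exp(\im k_0u_j)G_j(k,u)$, with $G_j$ bounded and
free of $u_j$. By Lemma~\ref{lem:rigid}, for almost every $u$, $\Lambda_X$ is
the law of $(\tau u)C+\delta$, where the joint law of the permutation $\tau$
and the shift $\delta$ does not depend on $u$. The parallelogram law gives the
inequality in~\eqref{eq:claim} for
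$\Phi=\int|v|^2\Lambda_{A+eu}(\mathrm dv)$. The equality holds because
$Z_i^\an$, and hence $Z_{i+1}^\fo$, has exchangeable columns.
\end{proof}

Case (a) allows arbitrary memory, and case (b) shows that the obstruction is
not caused by asking for exchangeability of whole paths. In both cases a
reliable filter is unable to use the ensemble covariance between observed and
unobserved variables. In a filter that tracks all the models~\eqref{eq:signs},
no inflation rule can remove inbreeding exactly.

\subsection{Nonlinear models}

\begin{theorem}\label{thm:nonlin}
In Assumption~\ref{ass:model}, allow each $M_i$ to be any Lipschitz map.
Suppose that a filter is reliable for all such models. Then, for every $\pi$
without atoms, its first analysis almost surely only permutes the members.
\end{theorem}
\begin{proof}
Fix $x_1,\dots,x_N$, and let $\pi$ be uniform on the set $F$ of these points.
Take $M_0(x)=\operatorname{dist}(x,F)\,a$ for some vector $a\ne0$, with no
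model error. The truth is mapped to zero. By reliability the difference between
a member and the truth at step $1$ is symmetric in law, so every first analysis
member lies in $F$. With positive probability the initial members are
$x_1,\dots,x_N$, and $y_0$ then has a positive density. Thus, for every
forecast ensemble and almost every observation, the analysis members lie among
the forecast members.

If $\pi$ has no atoms, it follows that almost surely no analysis member equals
the truth. By exchangeability no two analysis members are equal either, so they
are a permutation of the forecast members.
\end{proof}

\begin{remark}
The SymEnKF still cannot diverge on a fully observed nonlinear model.
Lemma~\ref{lem:risk} is conditional on the forecast, so
$\E[Z^\an Z^{\an,\tp}]\preceq NR$ for $\theta=\theta_*$, whatever the dynamics.
Since $z_0z_0^\tp\preceq\frac N{N+1}ZZ^\tp$, the mean square error matrix of
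the analysis mean is at most $(N+1)R$ at every step.
\end{remark}

\section{Conclusions}\label{sec:conc}

For fully observed linear models with Gaussian observation error, finite step,
finite ensemble exactness is possible in distribution, in the sense that the
truth is exchangeable with the members up to translation. It is obtained with
real perturbed observations, in any dimension, and it survives localization.
The inflation factor of Popov and Sandu reappears as the scalar case of
$N/(N-n-1)$.

This exactness has a cost. For one Gaussian analysis, the required ensemble size
grows like the ratio of the observation error to the Kalman error in the most
weakly observed direction. When a direction is not observed at all, no size
suffices for all time-varying models. A filter must then accept approximate
reliability, or obtain information about the model from outside its reliable
members.

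We have not determined the best dependence on $\kappa$ over many steps, or
whether the horizon can be removed from Theorem~\ref{thm:split}. It also remains
to find how close to reliable an accurate, partially observed filter can be.

\appendix
\section{Auxiliary probability results}

The first lemma is the identity behind the Efron--Morris
estimator~\cite{efron,matstraw}.

\begin{lemma}\label{lem:stein}
Let $N\ge n+2$. Let $Y=Z+\Gamma$, where $Z$ is a fixed $n\times N$ matrix and
$\Gamma$ is standard Gaussian, and let $S=YY^\tp$. Then
$\E\tr S^{-1}\le n/(N-n-1)$ and
\[
\E[S^{-1}Y\Gamma^\tp]=(N-n-1)\,\E[S^{-1}].
\]
\end{lemma}
\begin{proof}
The reciprocal of $(S^{-1})_{aa}$ is the squared distance from row $a$ of $Y$
to the span of the other rows. Given those rows, it is noncentral chi-square
with $N-n+1\ge3$ degrees of freedom, and so is stochastically larger than the
central one. Hence $\E(S^{-1})_{aa}\le1/(N-n-1)$.

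For $t>0$ let $S_t=S+tI$. Gaussian integration by parts gives
\[
\E[S_t^{-1}Y\Gamma^\tp]_{ab}
=\E\sum_{j=1}^N\frac{\partial(S_t^{-1}Y)_{aj}}{\partial Y_{bj}}
=\E\left[\big(N-\tr(S_t^{-1}S)\big)S_t^{-1}-S_t^{-1}SS_t^{-1}\right]_{ab}.
\]
The entries on the right are bounded by $(N+1)\tr S^{-1}$, and the squared
Frobenius norm of $S_t^{-1}Y$ is at most $\tr S^{-1}$. Dominated convergence as
$t\downarrow0$ gives the identity.
\end{proof}

\begin{lemma}\label{lem:lev}
Let $\Pi$ project onto a uniformly distributed $n$-dimensional subspace of
$\one^\perp\subset\Rb^{N+1}$, where $N>n$. For every $j$ and $L>0$,
\[
\Pr\left[N\,\Pi_{jj}>n+2\sqrt{nL}+2L\right]\le e^{-L}.
\]
\end{lemma}
\begin{proof}
By rotation invariance, $\Pi_{jj}$ has the law of $\frac N{N+1}U$, where
$U=U_1/(U_1+U_2)$ with independent $U_1\sim\chi^2_n$ and $U_2\sim\chi^2_{N-n}$.
Since $U$ is independent of $U_1+U_2$, we have $NU=\E[U_1\mid U]$. By Jensen's
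inequality, for $0<t<1/2$,
\[
\log\E\exp\big(t(NU-n)\big)\le-\frac n2\log(1-2t)-nt\le\frac{nt^2}{1-2t}.
\]
As in~\cite{laurent}, apply Markov's inequality with $1/t=2+\sqrt{n/L}$.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $u\mapsto\Lambda_u$ be a Markov kernel from $\Rb^{N+1}$ to $\one^\perp$,
with each $\Lambda_u$ invariant under permutations. Suppose that its
characteristic function has the form
\[
F(k,u)=\sum_{j=0}^N\exp(\im k_0u_j)\,G_j(k,u),\qquad k\in\one^\perp,
\]
where $G_j$ is bounded, measurable, and does not depend on $u_j$. Then there
are nonnegative measures $\nu_\tau$ on $\one^\perp$, one for each permutation
$\tau$ and with masses summing to one, such that for almost every $u$
\[
\Lambda_u=\sum_\tau\nu_\tau\big(\,\cdot-(\tau u)C\big).
\]
\end{lemma}
\begin{proof}
Fix $k$ with distinct entries; almost every $k$ is of this kind. The bounded
function $F(k,\cdot)$ is a tempered distribution. By its assumed form, its
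Fourier transform in $u$ is supported in $\bigcup_j\{\omega:\omega_j=k_0\}$.
Since $F$ is symmetric in the entries of $k$, the same holds with any $k_l$ in
place of $k_0$. A point of the support therefore contains all $N+1$ distinct
numbers $k_l$ among its $N+1$ coordinates, and so is a rearrangement of $k$.

A distribution whose Fourier transform has finite support is a finite sum of
characters with polynomial coefficients. Boundedness forces these coefficients
to be constant. Hence
\begin{equation}\label{eq:trig}
F(k,u)=\sum_\tau a_\tau(k)\exp(\im k\cdot\tau u)
\qquad\text{for almost every }u .
\end{equation}

Let $U\sim\Nd(0,t^2I)$, and given $U$ let $V\sim\Lambda_U$. The frequencies
in~\eqref{eq:trig} are distinct, so the characteristic function of
$V-(\tau U)C$ at $k$ tends to $a_\tau(k)$ as $t\to\infty$. Let $\nu_\tau$ be a
vague subsequential limit of the laws of $V-(\tau U)C$. Testing against
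Schwartz functions, with Parseval's identity and dominated convergence, shows
that the characteristic function of $\nu_\tau$ equals $a_\tau$ almost
everywhere.

By~\eqref{eq:trig} and Fubini's theorem, for almost every $u$ the two measures
in the statement have characteristic functions that agree at almost every $k$.
By continuity they agree at every $k$, so the measures are equal. Taking $k=0$
shows that the masses sum to one.
\end{proof}

\end{document}
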